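# Greedy Calibration and the Price of Unknown Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation list is calibrated when its genres, weighted by the attention each position receives, resemble the interests of the user. Kleinberg, Ryu, and Tardos used ordered submodularity to prove that the greedy algorithm obtains half of the optimal calibration, and asked whether this is tight. We determine its exact worst-case ratio for every overlap measure derived from a bounded $f$-divergence. The ratio is $1/2$ for total variation and Jensen–Shannon overlap, and $1/\sqrt3$ for Hellinger overlap.

We then ask how much any algorithm must lose by not knowing the user's attention in advance. When attention is observed one position at a time, we find the optimal randomized ratio for every such measure and approach it in polynomial time. For Hellinger overlap it is about $0.605$, and no deterministic algorithm beats greedy. When attention is never observed, one random list of length $k$ is an $O(\log k)$-approximation for every attention curve. This is tight for total variation and Jensen–Shannon overlap, and a polylogarithmic loss is unavoidable for Hellinger overlap.

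## 1 Introduction

The value of a ranked list depends on how its reader divides attention among the positions. This is especially visible in *calibrated recommendation* [Ste18]. Each item is a mixture of genres, a list induces an attention-weighted average of these mixtures, and the goal is to bring this average close to the user's own distribution of interests.

Kleinberg, Ryu, and Tardos [KRT22] gave the first guarantee for this problem under decaying attention. They measured closeness by *overlap measures* and showed that filling the list greedily from the top obtains half of the optimal overlap. They proved this factor tight for a related coverage problem, and left its tightness for calibration open. Better offline algorithms are known, but for items of mixed genre the guarantee for greedy has remained $1/2$.

The better algorithms take the entire attention curve as input. Greedy needs the weight of a position only when it reaches that position, so it can serve a feed whose reader loses interest at an unforeseen rate. The question about greedy is therefore part of a larger one: how well can a list be calibrated when attention is not known in advance?

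**Two ways of not knowing attention.** An *online* algorithm learns the weight of each position just before filling it. An *oblivious* algorithm never learns the weights. Both know the catalog and the user's interests, and both are compared with the best list for the true curve.

**Our results.** Each bounded $f$-divergence gives an overlap of the form $\sum_g p_g\varphi(q_g/p_g)$ with $\varphi$ concave. We prove that the worst-case ratio of greedy is exactly

$$\gamma(\varphi)=\inf\left\{\frac{\mathbb E\varphi(A)}{\mathbb E\varphi(O)}\;:\;\mathbb E\varphi(A+O)\le 2\,\mathbb E\varphi(A)\right\},\tag{1}$$

where $(A,O)$ ranges over pairs of nonnegative random variables taking finitely many values, with $\mathbb E\varphi(O)>0$. The factor of 2 is tight precisely when $\inf_{x>0}\varphi(2x)/\varphi(x)=1$. A second formula, $\rho(\varphi)$, gives the optimal online ratio. The table summarizes Theorems 6, 12, and 16. Here $D$ is a generalized Dickman variable with parameter $\alpha$, defined in Section 5.4.

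| Overlap | Greedy | Best deterministic online | Best randomized online | Best oblivious |
|---|---|---|---|---|
| Any $\varphi$ | $\gamma(\varphi)$ | in $[\gamma(\varphi),\rho(\varphi)]$ | $\rho(\varphi)$ | $\Omega(1/\log k)$ |
| Total variation, Jensen–Shannon | $1/2$ | $1/2$ | $1/2$ | $\Theta(1/\log k)$ |
| $x^\alpha$, $0<\alpha<1$ | $(2^{1/\alpha}-1)^{-\alpha}$ | $(2^{1/\alpha}-1)^{-\alpha}$ | $\mathbb E D^\alpha$ | $(\log k)^{-\Theta(1)}$ |
| Hellinger | $1/\sqrt3\approx0.577$ | $1/\sqrt3$ | $\approx0.605$ | $(\log k)^{-\Theta(1)}$ |

**What decaying attention can express.** Hard instances are not obvious, because every item is available at every position and the only unknown is a decreasing sequence of numbers. Our main construction shows that these numbers can control which items are worth showing. Some items need a large total weight, and are useless late in the list. Others are so narrow that they help only in large numbers, and are useless early. By separating these scales, one fixed catalog can present any finite tree of successive menus of the form in Definition 2, with the attention curve choosing the branch.

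## 2 Related work

### 2.1 Calibration with known attention

Steck [Ste18] introduced calibration and treated equal weights through submodularity. In a sequel to [KRT22], Kleinberg, Ryu, and Tardos [KRT23] obtain ratio $1-1/e$ by continuous greedy, even without repeated items. They also prove that greedy has ratio at least $2/3$ for Hellinger overlap when each item has one genre. Our results show that neither constant is attainable online with mixed genres.

When repeats are allowed and the weights are known, the framework of Makarychev and Sviridenko [MS14] applies and gives about $0.773$ for the square root. Barman, Fawzi, and Fermé [BFF20] prove tight bounds for the related concave coverage problems.

### 2.2 Online allocation

The factor $1/2$ for choosing greedily from successive menus goes back to Fisher, Nemhauser, and Wolsey [FNW78]. It is optimal for efficient online submodular welfare maximization unless $\mathrm{NP}=\mathrm{RP}$ [KPV13]. Devanur and Jain [DJ12] find the optimal ratio for each concave return function when items are divisible, and Patton [Pat25] obtains $1-1/e$ for general divisible allocation with concave diminishing returns. Our items are indivisible and can each affect many genres substantially. Konda et al. [KCGM22] optimize deterministic one-round rules when all contributions have unit size.

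The closest analogue on the minimization side is load balancing with squared loads. There greedy has ratio $3+2\sqrt2$ [AAG+95]. Caragiannis [Car08] shows that this is deterministically optimal and obtains $5$ with randomization, which is optimal for independent rounding [BK25]. We borrow two ideas from that literature: elimination tournaments as lower bounds, and independent rounding of a water-filling process.

Our potential in Section 5.3 is a Bellman function in the sense of Burkholder's method [Ose12]. In Section 6, the random threshold follows the classify-and-randomly-select idea [ABFR94]. The subcube example there is in the spirit of Fujii's strategy representability gap [Fuj25].

## 3 Definitions and a basic construction

### 3.1 Overlap measures

An instance consists of a target distribution $p$ over finitely many genres, a finite catalog of items with genre distributions $q_i$, and an *attention curve* $w_1\ge\dots\ge w_k\ge0$ with sum 1. A list $i_1\dots i_k$ induces $q=\sum_t w_tq_{i_t}$. As in the greedy analysis of [KRT22], items may repeat. Equivalently, every genre mixture is available in $k$ copies.

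**Definition 1.** Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous, concave, nondecreasing, and not identically zero, with $\varphi(0)=0$ and $\varphi(x)/x\to0$ as $x\to\infty$. The **$\varphi$-overlap** of $p$ and $q$ is $\sum_{g:p_g>0}p_g\varphi(q_g/p_g)$.

This includes the overlap $d^*-D_f$ of [KRT22] for every nontrivial bounded $f$-divergence. To see this, put $\tilde f(x)=xf(1/x)$. Boundedness means that $a=\tilde f(0+)$ and $b=\lim_{x\to\infty}\tilde f(x)/x$ are finite, and then $d^*=a+b$. On distributions, $d^*-D_f$ is the overlap for $\varphi(x)=a+bx-\tilde f(x)$. On partial lists the two differ by a term depending only on total weight, so greedy makes the same choices.

Hellinger overlap has $\varphi(x)=\sqrt x$. Total variation has $\min(x,1)$, and Jensen–Shannon has $\frac12[(1+x)\ln(1+x)-x\ln x]$.

Write $e_i=q_i/p$ on the support of $p$. Showing item $i$ at weight $w$ adds the *load* $we_i$, and a total load $y$ has value $F(y)=\sum_gp_g\varphi(y_g)$. The function $F$ is monotone and has *diminishing returns*: for $z\ge0$, the gain $F(y+z)-F(y)$ is nonincreasing in $y$. In particular, $F$ is subadditive.

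An algorithm has *ratio* $r$ if its expected value is at least $r\cdot OPT$ on every instance. The curve is fixed independently of the algorithm's coins. Greedy appends an item of largest gain at each step, with ties broken adversarially.

### 3.2 Encoding menus in the attention curve

**Definition 2.** A **design** consists of a finite probability space with sample point $\omega_0$, integers $R,N\ge1$, and a rule for growing a rooted tree with $R$ levels. At each node $v$:

1. The rule names finitely many *profiles*. These are nonnegative functions of $\omega_0$ and of the coordinates $\omega_u$ of the proper ancestors of $v$.
2. A *batch size* $k_v$ is supplied from outside. We introduce a new independent coordinate $\omega_v$, uniform over $Nk_v$ *cells*. The *items of $v$* are the functions $\ell\cdot\mathbf 1[\omega_v=c]$, for each profile $\ell$ and cell $c$.
3. Unless $v$ is at level $R$, the rule names a finite nonempty set of children, which may depend on $k_v$.

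Let $\Omega$ be the resulting product space, and write $V(y)=\mathbb E\varphi(y)$ for $y:\Omega\to[0,\infty)$. Order all nodes level by level. The words "earlier" and "later" refer to this order.

**Lemma 3.** *For every design and $\delta>0$, there are batch sizes, a target, a catalog consisting of the design's items, a number $\theta>0$, and an attention curve for each root-to-leaf path, all of one length, with these properties.*

*(a) The positive weights of a curve form a block of $k_v$ positions for each node $v$ on its path, in order. Each block may be preceded by one spacer position, and there are no spacers if the tree is a path. The weights through the end of $v$'s block depend only on $v$.*

*(b) Loads are functions on $\Omega$, and $F=\theta V$. An item $y$ of $v$ shown in $v$'s block adds load exactly $y$.*

*(c) In $v$'s block, an item of a later node adds a load with $V\le\delta/k_v$, and all items of earlier nodes together add a load with $V\le\delta$. An item in a spacer adds a load with $V\le\delta$.*

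*Proof.* We first choose unnormalized weights. Each node receives a mass $M_v$, and the positions in its block have weight $s_v=M_v/k_v$. An item $y$ of $v$ shown at weight $w$ will add load $(w/s_v)y$.

At the start of level $j$, choose $m_j\in(0,1]$ no larger than any $s_u$ chosen so far. Process the nodes $v$ of this level in order. Let $\kappa$ be the maximum of $\mathbb E[y]/s_u$ over items $y$ of earlier nodes $u$, or zero if there are none. Choose $0<M_v\le m_j/2$ with $\varphi(\kappa M_v)\le\delta$. Let $H_v$ bound the profiles of $v$. Since $\varphi(x)/x\to0$, we can choose $k_v$ so large that

$$\frac{\varphi(H_vk_v/M_v)}{k_v}\le\frac{\delta}{\max\bigl(\{1\}\cup\{k_u:u\text{ earlier than }v\}\bigr)}.\tag{2}$$

If level $j$ has several nodes, precede $v$'s block by a spacer of weight $m_j-M_v$. The weights along every path are now nonincreasing, are at most 1, and have the same total $W$.

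The left side of (2) bounds $V$ for any item of $v$ at any weight at most 1. This proves the claims about later items and spacers. Earlier items in $v$'s block add expected load at most $\kappa M_v$, so Jensen's inequality gives the rest of (c).

Finally, divide the weights by $W$ and pad with zeros. Make each $\omega\in\Omega$ a genre with $p_\omega=\theta\Pr(\omega)$. An item $y$ of $v$ puts probability $p_\omega Wy(\omega)/s_v$ on genre $\omega$. For small $\theta$, these probabilities sum to at most 1. Put the rest of each item on a genre with target zero, and the rest of the target on a genre that no item contains. This gives (a) and (b). ∎

Call an item *native* when it is shown in the block of its own node. By (c) and subadditivity, every list satisfies

$$V(\text{total load})\le V(\text{native load})+3R\delta.\tag{3}$$

## 4 Exact analysis of the greedy algorithm

### 4.1 The guarantee

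The usual factor-2 argument [FNW78] proves an inequality stronger than its conclusion. That inequality turns out to determine the worst case.

**Proposition 4.** *Greedy has ratio at least $\gamma(\varphi)$.*

*Proof.* Let $a_t$ and $o_t$ be the loads added at position $t$ by greedy and by an optimal list. Let $a$ and $o$ be their totals, and put $a_{<t}=\sum_{s<t}a_s$. Diminishing returns and the greedy choice give

$$F(a+o)-F(a)\le\sum_t\bigl[F(a_{<t}+o_t)-F(a_{<t})\bigr]\le F(a).$$

Thus $(A,O)=(a_g,o_g)$, with $g$ drawn from $p$, is feasible in (1) whenever $OPT>0$. ∎

### 4.2 The guarantee is tight for every overlap

**Proposition 5.** *Greedy has no ratio larger than $\gamma(\varphi)$.*

*Proof.* Fix a feasible pair $(A,O)$. By mixing in the pair $(1,0)$ with arbitrarily small probability, we may assume that the constraint in (1) is strict.

Let $\omega_0$ consist of $(A,O)$ and an independent uniform *group* in $\{1,\dots,R\}$. Take $N=1$, and let the tree be a path with nodes $1,\dots,R$. Node $j$ has the profile $A\cdot\mathbf 1[\text{group}=j]$. If $j\ge2$, it also has the profile $O\cdot\mathbf 1[\text{group}=j-1]$. Call the resulting items $A$-items and $O$-items. Set

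$$\mu=\frac{\mathbb E\varphi(A)}R,\qquad \nu=\frac{\mathbb E\varphi(O)}R,\qquad \mu'=\frac{\mathbb E[\varphi(A+O)-\varphi(A)]}R<\mu.$$

Apply Lemma 3 with $\delta<\mu$ so small that $\mu'+\delta\nu/\mu<\mu$. Break ties in favor of unused native $A$-items.

We claim that in block $j$, greedy shows only distinct native $A$-items and at most $\delta k_j/\mu$ items of earlier nodes. Proceed by induction over the positions. During block $j$, only that block's $A$-items have loaded group $j$. So there is always an unused native $A$-item, and its gain in $V$ is exactly $\mu/k_j$. Compare the alternatives.

- A used native $A$-item gains at most $\mu/k_j$.
- An item of a later node gains at most $\delta/k_j<\mu/k_j$.
- Group $j-1$ already carries load at least $A$ on all but a $\delta/\mu$ fraction of the cells of $\omega_{j-1}$. Since $\omega_0,\omega_{j-1},\omega_j$ are independent, a native $O$-item gains at most $(\mu'+\delta\nu/\mu)/k_j<\mu/k_j$.

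Greedy therefore takes an unused native $A$-item, or an earlier item that gains at least $\mu/k_j$. By Lemma 3(c) and diminishing returns, the earlier items in this block gain at most $\delta$ in total. This proves the claim.

Greedy thus obtains $V\le\mathbb E\varphi(A)+R\delta$. Showing every $O$-item once in its own block obtains $V\ge(1-1/R)\,\mathbb E\varphi(O)$. Let $\delta\to0$ and then $R\to\infty$. ∎

### 4.3 When the factor of 2 is tight

**Theorem 6.** *The worst-case ratio of greedy for $\varphi$-overlap is exactly $\gamma(\varphi)$. It equals $1/2$ if $\inf_{x>0}\varphi(2x)/\varphi(x)=1$, and is larger otherwise. For $\varphi(x)=x^\alpha$ it equals $(2^{1/\alpha}-1)^{-\alpha}$.*

*Proof.* The first statement combines Propositions 4 and 5. Since $\varphi(O)\le\varphi(A+O)$, we always have $\gamma\ge1/2$.

Suppose $\varphi(2x)\le(1+2\varepsilon)\varphi(x)$. Let $O=x$, and let $A$ equal $x$ with probability $1/2+\varepsilon$ and zero otherwise. This pair is feasible and has ratio $1/2+\varepsilon$.

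Suppose instead that $\varphi(2x)\ge(1+\eta)\varphi(x)$ for some $\eta>0$ and all $x$. Choose $r\ge1$ with $\varphi(rx)\ge3\varphi(x)$ for all $x$, and put $\varepsilon=\eta/(3r)$. We claim that for all $a,o\ge0$,

$$\varphi(o)+3\varepsilon\varphi(a)\le(1+\varepsilon)\varphi(a+o).$$

This is immediate if $a+o\ge ra$. Otherwise, comparing slopes on $[o,o+a]$ and $[ra,2ra]$ gives

$$\varphi(a+o)-\varphi(o)\ge\frac{\varphi(2ra)-\varphi(ra)}r\ge3\varepsilon\varphi(a).$$

Taking expectations, every feasible pair has $\mathbb E\varphi(O)\le(2-\varepsilon)\mathbb E\varphi(A)$.

For powers, write $\|Y\|=(\mathbb EY^\alpha)^{1/\alpha}$. The reverse Minkowski inequality gives $\|A\|+\|O\|\le\|A+O\|\le2^{1/\alpha}\|A\|$. Equality holds for the constants $A=1$ and $O=2^{1/\alpha}-1$. ∎

## 5 Application 1: Attention observed during scrolling

An online algorithm knows $p$, the catalog, and $k$. It learns $w_t$ just before choosing the item for position $t$.

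### 5.1 Greedy is the best deterministic algorithm for powers

**Proposition 7.** *For $\varphi(x)=x^\alpha$, no deterministic online algorithm has ratio larger than $\beta^{-\alpha}$, where $\beta=2^{1/\alpha}-1$.*

*Proof.* Use a design with $N=2$ and trivial $\omega_0$. Each node $v$ carries a function $a_v$ and an indicator $I_v$ of *surviving* genres. Both equal 1 at the root. The only profile of $v$ is $\beta a_vI_v$.

The children of $v$ are indexed by the vectors $n$ of nonnegative integer counts on its cells with total at most $k_v$. For each $n$, fix a set $K$ of $k_v$ cells on which $n$ vanishes. The child carries

$$I'=I_v\mathbf 1[\omega_v\notin K],\qquad a'=a_v\bigl(1+\beta n(\omega_v)I_v\bigr).$$

Given an algorithm, follow the path on which $n$ records its native choices. This is well defined by Lemma 3(a). Index the functions on this path by level, apply the same update after level $R$, and put $U_j=\mathbb E[a_j^\alpha I_j]$. Outside $K$ the average count is at most 1, so Jensen's inequality gives

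$$U_{j+1}\le\tfrac12(1+\beta)^\alpha U_j=U_j.$$

Let $U=\sum_{j\le R}U_j\ge1$. The native load is $a_{R+1}-1$, and $a_{R+1}=a_j$ on the genres eliminated at level $j$. Hence the native load has value at most $U/2+U_{R+1}\le(1/2+1/R)U$.

Showing the items indexed by $K$ in each block loads disjoint sets of genres and has value at least $\beta^\alpha U/2$. By (3), the ratio is at most $(1+2/R+6R\delta)\beta^{-\alpha}$. Let $\delta\to0$ and then $R\to\infty$. ∎

### 5.2 A limit for randomized algorithms

Against a randomized algorithm we eliminate genres at random. Each genre is then offered a sequence of loads until an unpredictable time, when the optimum takes the current offer.

**Definition 8.** A **schedule** is a nonnegative step function $x$ on $[0,\infty)$ with finitely many pieces and bounded support. Let $T$ be exponential with mean 1, and let $\tau_1,\tau_2,\dots$ be an independent Poisson process of rate 1. Put

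$$X=x(T),\qquad S=\sum_{\tau_i<T}x(\tau_i),\qquad \rho(\varphi)=\inf\frac{\mathbb E\varphi(S)}{\mathbb E\varphi(X)},$$

where the infimum is over schedules with $\mathbb E\varphi(X)>0$.

**Proposition 9.** *No randomized online algorithm has ratio larger than $\rho(\varphi)$, whatever its running time.*

*Proof.* Fix a schedule vanishing beyond an integer $\Lambda$. Take $N$ large, $R=N\Lambda$, and $x_j=x(j/N)$. A node $v$ at level $j$ has the single profile $x_jI_v$, with $I=1$ at the root. Its children are the sets $K$ of $k_v$ cells, and the child $K$ has $I'=I_v\mathbf 1[\omega_v\notin K]$.

Choose $K$ uniformly at each level, including the last. Let $J\ge1$ be geometric with parameter $1/N$. On every path, showing the items indexed by these sets obtains

$$V\ge\sum_j\frac1N\Bigl(1-\frac1N\Bigr)^{j-1}\varphi(x_j)=\mathbb E\varphi(x_J).$$

Let $\xi_1,\xi_2,\dots$ be Bernoulli variables of mean $1/N$, independent of each other and of $J$. Define concave nondecreasing functions by

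$$W_{R+1}=\varphi,\qquad \psi_j=\tfrac1N\varphi+\bigl(1-\tfrac1N\bigr)W_{j+1},\qquad W_j(a)=\mathbb E\psi_j(a+\xi_jx_j).$$

Fix the algorithm's coins and draw a genre $\omega$ independently of the path. Condition on the level-$j$ node $v$ and the coordinates of its proper ancestors. We claim that if $\omega$ has survived with native load $a$, then the expected $\varphi$-value of its final native load is at most $W_j(a)$.

The number $n$ of native items shown on cell $\omega_v$ is a nonnegative integer of mean at most $1/N$. The event $\omega_v\in K$ has probability $1/N$ and is independent of $\omega_v$. By backward induction and concavity, the expected value is at most

$$\mathbb E\psi_j(a+nx_j)\le\psi_j(a)+\mathbb E[n]\bigl(\psi_j(a+x_j)-\psi_j(a)\bigr)\le W_j(a).$$

This proves the claim. By (3), every randomized algorithm has a path on which its expected $V$ is at most

$$W_1(0)+3R\delta=\mathbb E\varphi\Bigl(\sum_{j\le J}\xi_jx_j\Bigr)+3R\delta.$$

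Let $\delta\to0$ and then $N\to\infty$. The sum converges in distribution to $S$ by the Poisson limit theorem, and $x_J$ converges in distribution to $X$. The expectations converge too, since second moments are bounded and $\varphi(y)\le\varphi(1)(1+y)$. ∎

Since greedy is online, it follows that $\rho(\varphi)\ge\gamma(\varphi)\ge1/2$.

### 5.3 An algorithm that reaches the limit

Fix $C\ge1/\rho(\varphi)$ and $\eta>0$ with $1/\eta$ an integer. Each genre keeps a *balance* $B$ and the distribution of a *virtual load* $Z$, both initially zero. It bids for a load $x>0$ according to

$$h_B(x)=\max_{y\ge x}\frac xy\bigl(\varphi(y)-B\bigr)^+,$$

with $h_B(0)=0$. The maximum exists because $\varphi(y)/y\to0$.

On learning $w_t$, the algorithm performs $1/\eta$ rounds of the following two steps.

1. Nominate an item $i$ maximizing $\sum_gp_gh_{B_g}(w_te_i(g))$.
2. For each genre with a positive bid on the nominee's load $x$, let $y$ attain the maximum in the bid. Put $L=\eta x/y$ and $m=\mathbb E[\varphi(Z+y)-\varphi(Z)]$. With a fresh Poisson variable, update
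$$B\leftarrow B+e^\eta CLm-\eta h_B(x),\qquad Z\leftarrow Z+y\cdot\mathrm{Pois}(L).$$

It then shows the nominee of a uniformly random round. Nominations never depend on which earlier nominees were shown.

The key fact is that a genre can always pay its bid out of the credit it receives in the same round.

**Lemma 10.** *Balances never decrease.*

*Proof.* For $Z$ independent of the variables in Definition 8, define

$$b(Z)=\sup_{\text{schedules}}\Bigl\{\mathbb E\varphi(X)-C\,\mathbb E[\varphi(Z+S)-\varphi(Z)]\Bigr\}.$$

The choice of $C$ gives $0\le b(Z)\le C\,\mathbb E\varphi(Z)$, so $b(0)=0$. We maintain the invariant $B\ge b(Z)$.

Consider an update from $(B,Z)$ to $(B',Z')$, and put $\Delta=\mathbb E\varphi(Z')-\mathbb E\varphi(Z)$. Monotonicity and concavity of $\varphi$ give $b(Z')\ge b(Z)$ and

$$(1-e^{-L})m\le\Delta\le Lm.\tag{4}$$

Take any schedule and prepend a segment of height $y$ and length $L$. Given $T<L$, we have $X=y$, and the expected gain from $S$ is at most $\Delta$. Given $T\ge L$, the original schedule starts afresh on top of a load distributed as $Z'$. Taking the supremum over the original schedule,

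$$b(Z)\ge(1-e^{-L})\varphi(y)+e^{-L}b(Z')-C\Delta.$$

Now use $L\le\eta$ and $b(Z)\le B<\varphi(y)$ to obtain

$$0\le b(Z')-b(Z)\le e^LC\Delta-(e^L-1)\bigl(\varphi(y)-b(Z)\bigr)\le e^\eta CLm-L\bigl(\varphi(y)-B\bigr).$$

The right side equals $B'-B$. So $B'\ge B$, and the invariant is preserved. ∎

**Proposition 11.** *The algorithm has ratio at least $e^{-2\eta}/C$.*

*Proof.* Let $B_g$ and $Z_g$ be the final state of genre $g$, and let $P_g$ be the sum of its payments $\eta h_B(x)$. By (4), $Lm\le e^\eta\Delta$. Summing the updates gives

$$B_g+P_g\le e^{2\eta}C\,\mathbb E\varphi(Z_g).\tag{5}$$

Let the optimum add loads $o_{t,g}$ with totals $o_g$. Taking $y=o_g$ in each bid shows that

$$\sum_th_{B_g}(o_{t,g})\ge\varphi(o_g)-B_g.\tag{6}$$

By Lemma 10, bids only fall over time. Hence the winning total bid in every round of position $t$ is at least $\sum_gp_gh_{B_g}(o_{t,g})$. With (6), this gives

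$$OPT\le\sum_gp_g(B_g+P_g).\tag{7}$$

It remains to compare virtual and real loads. Fix a genre and a position, and index the rounds by $r$. The real increment $Y$ is uniform over the nominated loads $x_r$. The virtual increment is $\tilde Y=\sum_ry_r\mathrm{Pois}(L_r)$, summed over rounds with positive bids. For concave nondecreasing $\psi$ with $\psi(0)=0$, subadditivity and $y_r\ge x_r$ give

$$\mathbb E\psi(\tilde Y)\le\sum_rL_r\psi(y_r)\le\sum_r\eta\,\psi(x_r)\le\mathbb E\psi(Y).$$

Increments at different positions are independent. We may therefore replace virtual increments by real ones one at a time, using $\psi(z)=\varphi(a+z)-\varphi(a)$, where $a$ is the sum of the others. The algorithm's expected value is thus at least $\sum_gp_g\mathbb E\varphi(Z_g)$. Combine this with (5) and (7). ∎

### 5.4 The optimal online ratio

Let $\Gamma_1,\Gamma_2,\dots$ be a Poisson process of rate 1. Put $d_i=e^{-\Gamma_i/\alpha}$ and $D=\sum_id_i$. This is the generalized Dickman variable with parameter $\alpha$. It has mean $\alpha$ and variance $\alpha/2$.

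**Theorem 12.** *For every $\varphi$, the supremum of the ratios of randomized online algorithms is $\rho(\varphi)$. It equals $1/2$ exactly when $\gamma(\varphi)=1/2$. For $\varphi(x)=x^\alpha$ it equals $\mathbb ED^\alpha$.*

*Proof.* The first statement combines Propositions 9 and 11.

For the second, take a schedule of constant height $x$ on $[0,\Lambda]$. The number of Poisson points before $T$ has mean 1 and is positive with probability $1/2$. By concavity,

$$\mathbb E\varphi(S)\le\tfrac12\varphi(x)+\varphi(2x)-\varphi(x),\qquad \mathbb E\varphi(X)=(1-e^{-\Lambda})\varphi(x).$$

Theorem 6 now shows that $\gamma=1/2$ implies $\rho=1/2$. The converse follows from $\rho\ge\gamma\ge1/2$.

For powers, extend any schedule by zero to negative times. Given $T=t$, reversing time shows that $S$ is distributed as $\sum_ix(t-\Gamma_i)$. Jensen's inequality with weights $d_i/D$ gives

$$\Bigl(\sum_ix(t-\Gamma_i)\Bigr)^\alpha\ge\sum_i(d_i/D)^{1-\alpha}\,x(t-\Gamma_i)^\alpha.$$

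Also $\int_0^\infty e^{-t}x(t-\Gamma_i)^\alpha\,dt=d_i^\alpha\,\mathbb EX^\alpha$. Integrating therefore yields

$$\mathbb ES^\alpha\ge\mathbb E\Bigl[D^{\alpha-1}\sum_id_i\Bigr]\mathbb EX^\alpha=\mathbb ED^\alpha\cdot\mathbb EX^\alpha.$$

Conversely, take $x(t)=e^{t/\alpha}$ on $[0,\Lambda]$. Then $\mathbb EX^\alpha=\Lambda$, while $\mathbb ES^\alpha\le\mathbb E[e^{\min(T,\Lambda)}]\,\mathbb ED^\alpha=(\Lambda+1)\mathbb ED^\alpha$. Approximate $x$ from below by step functions, and let $\Lambda\to\infty$. ∎

For Hellinger overlap, numerical evaluation gives $\rho\approx0.605$. The comparisons with other algorithms do not depend on this evaluation. Factoring out $d_1$ shows that $\rho=\frac12\mathbb E\sqrt{1+D}$, where $1+D$ has first two moments $3/2$ and $5/2$. The inequalities of Hölder and Jensen then give

$$\frac1{\sqrt3}<\frac12\sqrt{\frac{27}{20}}\le\rho\le\frac12\sqrt{\frac32}<1-\frac1e.$$

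## 6 Application 2: Attention that is never observed

An oblivious algorithm draws its list knowing only $p$, the catalog, and $k$.

### 6.1 One random list for every curve

**Proposition 13.** *For every $\varphi$, some oblivious algorithm has ratio $1/(8\ln 2k)$.*

*Proof.* Let $F^*=\max_iF(e_i)$, which we may assume is positive. Repeating one item shows that $OPT\ge F^*$ for every curve.

For a threshold $\tau>0$, build a list as follows, starting from $y_0=0$. At step $t$, choose an item $i$ and the least $c_t\in[0,1]$, over all items, such that $F(y_{t-1}+c_te_i)-F(y_{t-1})\ge\tau$. Show $i$ and set $y_t=y_{t-1}+c_te_i$. By continuity the gain is exactly $\tau$. If no choice exists, set $c_t=\infty$ from then on and fill the list arbitrarily. Diminishing returns gives $c_1\le c_2\le\cdots$.

Fix a curve. The positions with $c_t\le w_t$ form a prefix, say of length $r$, so the list has value at least $F(y_r)=r\tau$.

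Let the optimum add loads $o_t$ with successive gains $\Delta_t\le F^*$, and let $n(s)=|\{t:\Delta_t\ge s\}|$. Put $I=\{t>r:\Delta_t\ge2\tau\}$. For $t\in I$ we have $w_t\le w_{r+1}<c_{r+1}$, so $o_t$ gains less than $\tau$ on top of $y_r$. Hence

$$2\tau|I|\le F\Bigl(\sum_{t\in I}o_t\Bigr)\le r\tau+|I|\tau.$$

Thus $n(2\tau)\le2r$, and the list has value at least $\tau n(2\tau)/2$.

Draw $s=2\tau$ with density $1/(s\ln2k)$ on $[F^*/(2k),F^*]$. The expected value is at least

$$\frac1{4\ln2k}\int_{F^*/(2k)}^{F^*}n(s)\,ds\ge\frac{OPT-F^*/2}{4\ln2k}\ge\frac{OPT}{8\ln2k}.\qquad∎$$

### 6.2 The logarithm is necessary

**Proposition 14.** *Suppose $K=\sum_{j\in\mathbb Z}2^{-j}\varphi(\lambda^j)$ is finite for some $\lambda>2$. Then every oblivious algorithm has ratio $O(1/\log k)$.*

Total variation and Jensen–Shannon overlap satisfy this condition with $\lambda=4$.

*Proof.* Put $\sigma=\log_\lambda2<1$ and $L=\lfloor(1-\sigma)\log_2k\rfloor$. For each type $\ell\in\{1,\dots,L\}$, create $k$ items, each with a private genre of target $\theta2^\ell$. At weight $w$, such an item adds load $wk\lambda^{L-\ell}$ to its genre. For small $\theta$, two extra genres complete the distributions as in Lemma 3.

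For $s\in\{1,\dots,L\}$, curve $s$ gives weight $\lambda^{s-L}/k$ to each position after the first, and the remainder to the first. Distinct items of type $s$ show that $OPT_s\ge\theta(k-1)2^s\varphi(1)$.

Fix a list with types $\ell_t$, and let $ALG_s$ be its value on curve $s$. Since $\varphi(\lambda^j)\le K2^j$, its first item has value at most $\theta K2^{L+\lceil\log_\lambda k\rceil}\le2\theta Kk$. By subadditivity,

$$\sum_{s=1}^L\frac{ALG_s}{OPT_s}\le\frac{2Kk+\sum_{t\ge2}\sum_s2^{\ell_t-s}\varphi(\lambda^{s-\ell_t})}{(k-1)\varphi(1)}\le\frac{5K}{\varphi(1)}.$$

So every random list has expected ratio at most $5K/(L\varphi(1))$ on some curve. ∎

### 6.3 Power overlaps

For powers, the relative values of isolated items do not depend on their weight, and the preceding argument fails. The loss is indeed smaller. It is still unbounded, because the curve determines which parts of the list compete for the same genres.

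**Proposition 15.** *For $\varphi(x)=x^\alpha$, the best oblivious ratio is $\Omega((\log k)^{\alpha-1})$ and $O((\log k)^{-c})$ for some $c=c(\alpha)>0$.*

*Proof of the guarantee.* Run greedy with every weight equal to 1. Let $H(n)$ be the largest value of $n$ items at weight 1. Then $H(2n)\le2H(n)$, and the first $n$ greedy items have value at least $(1-1/e)H(n)$ by the guarantee for monotone submodular functions [NWF78].

Put $m=\lfloor\log_2k\rfloor+1$ and $c_j=w_{2^j}-w_{2^{j+1}}$ for $0\le j<m$, where $w_t=0$ for $t>k$. For any list, let $Y_t$ be the sum of its first $t$ vectors $e_i$. Its load $\sum_t(w_t-w_{t+1})Y_t$ lies between $\sum_jc_jY_{2^j}$ and $\sum_jc_jY_{\min(2^{j+1},k)}$. Since $m^{\alpha-1}\sum_jz_j^\alpha\le(\sum_jz_j)^\alpha\le\sum_jz_j^\alpha$, we get

$$OPT\le2\sum_jc_j^\alpha H(2^j),\qquad ALG\ge(1-1/e)\,m^{\alpha-1}\sum_jc_j^\alpha H(2^j).$$

*Proof of the impossibility.* Take $n$ large, $m=2^n$, and $d=\lfloor e^{n/64}\rfloor$. There are sets $L_1,\dots,L_d\subseteq[n]$ with $|L_a\setminus L_b|\ge n/8$ for all $a\ne b$. Indeed, for uniformly random sets each ordered pair fails with probability at most $e^{-n/32}$, by Hoeffding's inequality.

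Identify *players* $v\in\{1,\dots,m\}$ with strings in $\{0,1\}^n$. Option $b$ of player $v$ is the *topic* $(b,v|_{L_b})$, so there are at most $dm$ topics. A *scenario* is an index $a$ and a subcube $J$ whose free coordinates are $L_a$. Under option $a$, the players of $J$ have distinct topics. Under all other options together they reach at most $d|J|2^{-n/8}\le|J|/d$ topics.

Fix $\sigma\in(1,1/\alpha)$ and an integer $Q\ge2$, and let $k=Q^m$. A genre consists of a topic and a coordinate $\omega_v\in[Q^v]$ for each player. Give the genres uniform measure, scaled so that each topic has measure 1. At weight $w$, item $(v,b,c)$ adds load $wQ^{\sigma v}$ to the genres with topic $(b,v|_{L_b})$ and $\omega_v=c$. Realize these items as in Lemma 3.

In scenario $(a,J)$, set $w_t=Q^{-\sigma v}$ for the least $v\in J$ with $t\le Q^v$, and $w_t=0$ if there is none. Normalizing this curve multiplies all values by one factor, so we ignore it. The block of $v\in J$ has at least $Q^v/2$ positions, all among the first $Q^v$. Showing distinct native items with option $a$ gives $OPT\ge|J|/2$.

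Now fix a list. Let $f_{v,b}$ be the fraction of its first $Q^v$ positions that hold items $(v,b,\cdot)$, so $\sum_bf_{v,b}\le1$. We bound four contributions to its value.

- In $v$'s block, an item of a player $u>v$ has value $Q^{-u+\sigma\alpha(u-v)}$. Together such items have value at most $Q^{\sigma\alpha-1}$.
- In $v$'s block, items of players $u<v$ add load of total integral at most $Q^{1-\sigma}$. By Jensen's inequality, their value is at most $(dm)^{1-\alpha}Q^{\alpha(1-\sigma)}$.
- Native items with options other than $a$ add load of total integral at most $|J|$, on measure at most $|J|/d$. Their value is at most $|J|d^{\alpha-1}$.
- Native items with option $a$ have value at most $\sum_{v\in J}f_{v,a}$.

Choose $Q=m^{O(1)}$ so that the first two bounds are each at most $1/d$. Draw $a$ uniformly, and then $J$ uniformly. A uniform member of $J$ is a uniform player independent of $a$, so $\mathbb E[\sum_{v\in J}f_{v,a}/|J|]\le1/d$. Therefore $\mathbb E[ALG/OPT]\le8d^{\alpha-1}$ for every list, and hence for every random list.

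Finally, $\log k=O(m\log m)$ and $d=m^{\Omega(1)}$. Padding with zero weights covers all large $k$. ∎

Together, the three propositions give the following.

**Theorem 16.** *The best oblivious ratio is $\Omega(1/\log k)$ for every $\varphi$. It is $\Theta(1/\log k)$ for total variation and Jensen–Shannon overlap, and $(\log k)^{-\Theta(1)}$ for Hellinger overlap and every other power.*

## 7 Discussion

Whether the factor of 2 is tight for greedy calibration depends on the overlap measure, and formula (1) gives the answer in every case. Whenever it is tight, no online algorithm improves on it, even with randomization and unlimited computation. Observing attention as the user scrolls is enough for a constant factor. For the standard measures, never observing it is not.

Our hard instances use many genres, steep drops in attention, and small optimal overlap. They are therefore consistent with the good performance of greedy in the simulations of [KRT22]. It would be useful to know the exact ratios for one fixed curve, or when nearly perfect calibration is possible. We also leave open the best deterministic online ratio for general $\varphi$, the exact oblivious exponent for Hellinger overlap, and the ratios when items cannot repeat.

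## References

[AAG+95] B. Awerbuch, Y. Azar, E. Grove, M.-Y. Kao, P. Krishnan, J. Vitter. Load balancing in the $L_p$ norm. FOCS 1995.

[ABFR94] B. Awerbuch, Y. Bartal, A. Fiat, A. Rosén. Competitive non-preemptive call control. SODA 1994.

[BFF20] S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970.

[BK25] S. Borst, D. Kashaev. Improved online load balancing in the two-norm. arXiv:2511.03345.

[Car08] I. Caragiannis. Better bounds for online load balancing on unrelated machines. SODA 2008.

[DJ12] N. Devanur, K. Jain. Online matching with concave returns. STOC 2012.

[FNW78] M. Fisher, G. Nemhauser, L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8, 1978.

[Fuj25] K. Fujii. The power of mediators: Price of anarchy and stability in Bayesian games with submodular social welfare. EC 2025.

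[KCGM22] R. Konda, R. Chandan, D. Grimsman, J. Marden. Optimal design of best response dynamics in resource allocation games. arXiv:2204.10364.

[KPV13] M. Kapralov, I. Post, J. Vondrák. Online submodular welfare maximization: Greedy is optimal. SODA 2013.

[KRT22] J. Kleinberg, E. Ryu, É. Tardos. Ordered submodularity and its applications to diversifying recommendations. arXiv:2203.00233.

[KRT23] J. Kleinberg, E. Ryu, É. Tardos. Calibrated recommendations for users with decaying attention. arXiv:2302.03239.

[MS14] K. Makarychev, M. Sviridenko. Solving optimization problems with diseconomies of scale via decoupling. FOCS 2014.

[NWF78] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.

[Ose12] A. Osękowski. *Sharp Martingale and Semimartingale Inequalities.* Birkhäuser, 2012.

[Pat25] K. Patton. Online allocation with concave, diminishing-returns objectives. arXiv:2510.11266.

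[Ste18] H. Steck. Calibrated recommendations. RecSys 2018.

## A Appendix: Running the online algorithm in polynomial time

Fix $\varphi$ and $C$, and count arithmetic operations and evaluations of $\varphi$ at unit cost. Two changes make the algorithm of Section 5.3 polynomial in the input size and $1/\eta$.

**Computing bids.** Restrict $y$ to the values $x(1+\eta)^r\le(1+\eta)/p_g$, for integers $r\ge0$. There are polynomially many. Since $o_g\le1/p_g$, the grid for each positive $x=o_{t,g}$ meets $[o_g,(1+\eta)o_g]$. Hence (6) and (7) lose only a factor $1+\eta$. The other steps use only that $y\ge x$ and that bids are nonincreasing in $B$.

**Computing expectations.** The variable $\varphi(Z+y)-\varphi(Z)$ lies in $[0,\varphi(y)]$, and $Z$ is a sum of at most $k/\eta$ scaled Poisson variables. By Hoeffding's inequality, polynomially many samples give estimates $\hat m\in[m,\,m+\eta\varphi(y)/k]$ in all updates with probability at least $1-\eta$.

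Condition on such estimates. The choices of displayed nominees remain independent and uniform. Lemma 10 still holds, because the balances receive at least as much credit as before. Since $L\varphi(y)\le\eta\varphi(x)$, the extra credit in one round, weighted by $p$, is at most $e^\eta C\eta^2\,OPT/k$. Over all $k/\eta$ rounds it is $O(\eta)\,OPT$.

The resulting ratio is $1/C-O(\eta)$. Thus ratio $\rho(\varphi)-\varepsilon$ is attainable in polynomial time for every $\varepsilon>0$.
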